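\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\begin{center}
{\LARGE Scatter Matrices with the Independence Property\\[1ex] and the Moments They Require}

\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\bigskip\textbf{Abbreviated Title: }{\Large Independence Property and Moments}

\begin{center}
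\bigskip\textbf{Abstract}
\end{center}

The Gini covariance matrix needs only a first moment, and it is block diagonal when the random vector splits into independent blocks. We ask whether an affine equivariant scatter matrix can keep such weak moment conditions and, like the covariance matrix, vanish at \emph{every} pair of independent components. In dimension $d\ge3$, a scatter functional with this independence property exists on the distributions with $p$ moments if and only if $p\ge1$. One that can be estimated consistently exists if and only if $p\ge2$. In fact, every shape estimator that asymptotically treats independent linear combinations as uncorrelated degenerates, along a subsequence, at some nearly normal distribution having all moments of order below two. For $d\ge4$ we also find the best possible minimax rate, which is $n^{-1/2}$ only if $p\ge4$. Finally, we consider the conjecture of Nordhausen and Tyler that the independence property characterizes the covariance matrix. It is false as literally stated. It is true, up to a scalar factor, for continuous functionals whose shape is unaffected by appending an independent noise variable.

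\section{Introduction}

Independent random variables are uncorrelated. Much of multivariate analysis rests on this fact, and it is easily lost when the covariance matrix is replaced by a scatter matrix suited to heavy tails. Symmetrization restores part of it: a scatter functional computed from pairwise differences is block diagonal whenever the whole vector splits into independent blocks (Oja {\em et al.}, 2006; Sirki\"a {\em et al.}, 2007; Nordhausen and Tyler, 2015). This block independence property says nothing about two independent variables that are both related to a third, such as two independent causes of one effect. We say that a scatter functional has the \emph{independence property} if its $(j,k)$ entry is zero whenever the $j$th and $k$th components are independent, whatever the other components are.

Gini methods raise the question of how many moments this property costs. The classical Gini covariance of two variables needs only a first moment and vanishes under independence, but it is neither symmetric nor affine equivariant (Yitzhaki and Schechtman, 2013). Dang, Sang and Weatherall (2016) constructed a Gini covariance matrix that is symmetric, positive definite and affine equivariant. It is defined under a first moment, and at elliptical distributions its estimator is $\sqrt n$-consistent under a second moment. Both orders are half of those needed by the covariance matrix. However, their matrix is only shown to have the block property. Can one matrix have the advantages of both constructions?

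In this paper we answer the question for all scatter functionals and all estimators. The answer has three thresholds. \emph{One} moment is exactly what is needed for a scatter functional with the independence property to exist, and a modified Gini covariance matrix is an example. \emph{Two} moments are exactly what is needed to estimate such a functional consistently. This is our main result, Theorem \ref{thm:main}. It concerns ordinary consistency at a fixed distribution, and it assumes no continuity, robustness or particular form of the estimator. \emph{Four} moments are needed for uniform estimation at the rate $n^{-1/2}$. The first two statements hold for $d\ge3$ and the third for $d\ge4$. Thus an estimator with the independence property must accept the moment conditions of the sample covariance matrix.

The closest earlier work is that of Nordhausen and Tyler (2015). They showed that a symmetrized matrix of fourth moments lacks the independence property, and conjectured that only the covariance matrix has it (Section 3.3 of the arXiv version). Virta (2018) characterized the covariance matrix, under Wasserstein continuity, by two other properties, additivity and equivariance under singular linear maps. His proofs apply the central limit theorem inside the functional. The independence property gives no identity for sums, so we proceed differently. We construct small perturbations of a given distribution in which three pairs of linear combinations are exactly independent, and these three relations force a fourth entry of the scatter matrix to vanish. The construction also proves a corrected form of the conjecture. It exploits the fact that a pair of linear combinations does not determine the whole vector. Independence of complementary projections is much more rigid; see Courtade (2024).

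Section 2 recalls the Gini covariance matrix and settles existence. Section 3 treats the conjecture of Nordhausen and Tyler. Section 4 contains the results on consistency and rates, and Section 5 concludes. The proofs are collected in the Appendix.

\section{Gini Covariance Matrix and Independence}

All distributions in this paper have Lebesgue densities. We write $\cP_p$ for the distributions on $\R^d$ with $\E\|\bi X\|^p<\infty$, $\varphi_d$ for the standard normal density and $\bi e_j$ for the $j$th unit vector. A \emph{scatter functional} on $\cP_p$ assigns to each $\bi X\sim F\in\cP_p$ a positive definite matrix $S(F)=S(\bi X)$ such that $S(A\bi X+\bi b)=AS(\bi X)A^T$ for all nonsingular $A$ and all $\bi b$. Its \emph{shape} is $dS/\tr S$.

\subsection{Affine Equivariant Gini Covariance Matrix}

Let $\bi D$ be the difference of two independent vectors from $F\in\cP_1$. The affine equivariant Gini covariance matrix $\bi\Sigma_G$ of Dang {\em et al.} (2016), calibrated at the normal distribution, solves $\bi\Sigma=\Phi(\bi\Sigma)$, where
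\[
\Phi(\bi\Sigma)=\frac{d}{c_d}\,\E\frac{\bi D\bi D^T}{\sqrt{\bi D^T\bi\Sigma^{-1}\bi D}},\qquad c_d=\frac{2\Gamma[(d+1)/2]}{\Gamma(d/2)}.
\]
The sample version $\hat{\bi\Sigma}_G$ replaces the expectation by the average over all pairs of observations. The following fact belongs to the theory of M-functionals (D\"umbgen {\em et al.}, 2015), and a short proof is included for completeness.

\begin{proposition}\label{prop:gini}
For every $F\in\cP_1$ the equation has a unique positive definite solution. It defines a scatter functional, and $\hat{\bi\Sigma}_G\to\bi\Sigma_G$ almost surely.
\end{proposition}

\subsection{Independence Property}

\begin{definition}
For $\bi X\sim F$, let $\cI(F)$ be the set of pairs $(\bi a,\bi b)$ of nonzero vectors such that $\bi a^T\bi X$ and $\bi b^T\bi X$ are independent. Let
\[
\cK(F)=\{S\mbox{ positive definite}:\ \bi a^TS\bi b=0\mbox{ for all }(\bi a,\bi b)\in\cI(F)\}.
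\]
A scatter functional has the independence property if $S(F)\in\cK(F)$ for every $F$ in its domain.
\end{definition}

Since $F$ has a density, the two vectors of a pair in $\cI(F)$ are linearly independent and can be taken as two rows of a nonsingular matrix. By equivariance, the definition is therefore equivalent to the one given for components in the Introduction. For $d=2$ it is the block independence property, which $\bi\Sigma_G$ has (Dang {\em et al.}, 2016, Corollary 2.1).

\subsection{Existence under a First Moment}

When $d\ge3$ and the variance is infinite, the constraints defining $\cK(F)$ may contradict each other. The first moment decides whether this can happen.

\begin{theorem}\label{thm:exist}
(i) If $F\in\cP_1$, then $\cK(F)$ is not empty.

(ii) For every $d\ge3$ there is a distribution $F$, belonging to $\cP_p$ for all $p<1$, such that $\cK(F)$ is empty.
\end{theorem}

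Part (i) says that all independence relations between linear combinations of an integrable random vector hold simultaneously for some nonsingular normal vector. It allows us to replace $\bi\Sigma_G$ by the nearest matrix that respects those relations.

\begin{definition}
For $F\in\cP_1$, let $\bi\Sigma_I(F)$ be the minimizer of $\tr(\bi\Sigma_G(F)^{-1}S)-\log\det S$ over $S\in\cK(F)$.
\end{definition}

\begin{corollary}\label{cor:exist}
$\bi\Sigma_I$ is a well defined scatter functional on $\cP_1$ with the independence property. It equals $\bi\Sigma_G$ if $d\le2$ or if $F$ is elliptical. For $d\ge3$, a scatter functional with the independence property exists on $\cP_p$ if and only if $p\ge1$.
\end{corollary}

\section{Characterization of the Covariance Matrix}

We now ask how far a regular functional with the independence property can differ from the covariance matrix. For a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ put
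\[
\|f\|_\psi=\int\{1+\psi(\|\bi x\|)\}\,|f(\bi x)|\,d\bi x,
\]
and write $\|f\|_{[q]}$ when $\psi(r)=r^q$. We call a functional \emph{continuous} if, for some $q\ge2$, it is defined on $\cP_q$ and depends continuously on the density in the norm $\|\cdot\|_{[q]}$. This is a mild condition. It follows from weak continuity, and from continuity in a Wasserstein distance of any finite order.

The next proposition shows that one independent variable is enough to turn a zero covariance into a consequence of exact independence relations. We write $S_{YY}$ for the diagonal block of $S$ corresponding to a subvector $\bi Y$.

\begin{proposition}\label{prop:force}
Let $q\ge2$ and $3\le m<d$. Let $\bi X\sim F\in\cP_q$ consist of independent blocks $\bi Y\in\R^m$ and $\bi Z\in\R^{d-m}$, and let $\bi a,\bi b\in\R^m$ be nonzero with $\Cov(\bi a^T\bi Y,\bi b^T\bi Y)=0$. Then arbitrarily close to $F$ in $\|\cdot\|_{[q]}$ there is a distribution $F^*$ such that
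\[
\bi a^TS_{YY}\bi b=0\qquad\mbox{for every }S\in\cK(F^*).
\]
\end{proposition}

\begin{theorem}\label{thm:char}
Let $S$ be a continuous scatter functional on $\cP_q$ with the independence property. If $\bi X\sim F\in\cP_q$ consists of independent blocks $\bi Y$ and $\bi Z$ with $\dim\bi Y\ge3$ and $\dim\bi Z\ge1$, then $S_{YY}(F)$ is a scalar multiple of $\Cov(\bi Y)$.
\end{theorem}

Scatter functionals normally come as families $S_1,S_2,\ldots$, with one member in each dimension. Call a family \emph{stable under noise} if the leading $d\times d$ block of $S_{d+1}((\bi X^T,Z)^T)$ is proportional to $S_d(\bi X)$ whenever $Z$ is standard normal and independent of $\bi X$.

\begin{corollary}\label{cor:char}
(i) If a family of continuous scatter functionals on $\cP_q$ has the independence property and is stable under noise, then $S_d(F)$ is a scalar multiple of $\Cov(F)$ for all $d$ and all $F\in\cP_q$.

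(ii) For $d\ge4$, any continuous scatter functional on $\cP_q$ with the independence property is a scalar multiple of the covariance matrix at every nonsingular affine image of a vector with independent components.
\end{corollary}

Part (i) is the corrected conjecture. The scalar cannot be removed, since the covariance matrix may be multiplied by any positive continuous affine invariant. Part (ii) shows that two such functionals cannot serve as the pair of scatter matrices in the independent component analysis of Oja {\em et al.} (2006).

\begin{remark}\label{rem:literal}
Continuity alone does not suffice in (i), and neither does stability without the independence property. Let $d\ge2$, $\bi\mu=\E\bi X$ and $\bi X_0=\Cov(\bi X)^{-1/2}(\bi X-\bi\mu)$. The weighted covariance matrix
\[
S_w(F)=\E[e^{-\|\bi X_0\|^2}(\bi X-\bi\mu)(\bi X-\bi\mu)^T]\big/\E e^{-\|\bi X_0\|^2}
\]
is continuous on $\cP_2$ and stable under noise. With $\phi$ the characteristic function of $\bi X_0$, put
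\[
\delta(F)=\min_{\|\bi a\|=\|\bi b\|=1}\iint|\phi(s\bi a+t\bi b)-\phi(s\bi a)\phi(t\bi b)|\,e^{-s^2-t^2}ds\,dt.
\]
This is a continuous affine invariant that vanishes exactly when $\cI(F)$ is not empty. Hence $\Cov+\delta S_w$ is a continuous scatter functional with the independence property.

Neither $S_w$ nor $\Cov+\delta S_w$ is always proportional to $\Cov$. On the ball of radius $\sqrt{d+2}$, add to the uniform density a small multiple of the residual of $x_1x_2e^{-\|\bi x\|^2}$ after $L_2$ projection on the polynomials of degree at most two. The mean stays $\bi 0$ and the covariance matrix stays $\bi I_d$, while $(S_w)_{12}\ne0$. Also $\delta>0$, because the support of a pair of linear combinations is an ellipse or an oblique segment, and so is not a product set.
\end{remark}

\section{Estimation}

\subsection{Consistency}

A \emph{shape estimator} is any sequence $\hat W_n$ of measurable functions of a random sample $\bi X_1,\ldots,\bi X_n$ with values in the nonnegative definite matrices of trace $d$. It need not be equivariant. Let $\lambda_{\min}$ denote the smallest eigenvalue.

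\begin{theorem}\label{thm:main}
Let $d\ge3$. Suppose that, for some $q\ge2$, the shape estimator $\hat W_n$ satisfies
\begin{equation}\label{eqn:hyp}
\bi a^T\hat W_n\bi b\overset{p}{\to}0\qquad\mbox{for every }F\in\cP_q\mbox{ and every }(\bi a,\bi b)\in\cI(F).
\end{equation}
Let $\psi\ge0$ be nondecreasing with $\psi(r)/r^2\to0$ as $r\to\infty$, and let $\varepsilon>0$. Then there are a density $f$ and integers $n_1<n_2<\cdots$ such that
\[
\int\psi(\|\bi x\|)f(\bi x)\,d\bi x<\infty,\qquad\int|f-\varphi_d|<\varepsilon,
\]
and $\lambda_{\min}(\hat W_{n_j})\to0$ almost surely under sampling from $f$.
\end{theorem}

With $\psi(r)=r^2/\log(e+r)$, the density $f$ has all moments of order below two. The condition on $\psi$ is sharp, because the shape of the sample covariance matrix satisfies \eqref{eqn:hyp} and has a nonsingular limit at every $F\in\cP_2$.

\begin{corollary}\label{cor:main}
Let $d\ge3$. There is a scatter functional on $\cP_p$ that has the independence property and whose shape has an estimator consistent at every $F\in\cP_p$ if and only if $p\ge2$.
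\end{corollary}

\begin{remark}
In particular $\bi\Sigma_I$ has no estimator that is consistent on $\cP_1$, and no other choice of a matrix from $\cK(F)$ does better. Conversely, any scatter functional that can be estimated consistently on $\cP_p$ for some $p<2$ must violate the independence property within each $\cP_q$. By Proposition \ref{prop:gini} this applies to $\bi\Sigma_G$ for every $d\ge3$. For $d=2$ the same matrix shows that Theorem \ref{thm:main} fails.
\end{remark}

The proof uses a pair $\bi Y=(Y_1,Y_2)^T$ and a variable $Z$ whose characteristic function has compact support. Suppose that $Z$ is independent of $\bi w^T\bi Y$ for all $\bi w$ in an open cone, and that $\bi v^T\bi Y$ is independent of $Z+\alpha\bi u^T\bi Y$ for some $\alpha\ne0$. Then every matrix in $\cK(F)$ makes $\bi u$ and $\bi v$ orthogonal, so it is nearly singular if $\bi u$ is close to $\bi v$. We show that this situation can be created by an arbitrarily small change in $\|\cdot\|_\psi$, at the cost of giving up only part of the cone. The step can therefore be repeated indefinitely, each time after the estimator has responded to the previous one.

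\subsection{Rate of Convergence}

For a scatter functional $S$, let $\beta_S(F)=S_{12}(F)/S_{11}(F)$ be the slope in the regression of the second component on the first. It depends only on the shape. Consider the neighborhood of the normal distribution
\[
\mathcal M_p(\eta)=\{F:\ \|f-\varphi_d\|_{[p]}\le\eta\},\qquad 0<\eta\le1/4.
\]

\begin{theorem}\label{thm:rate}
Let $d\ge4$ and $2<p\le4$. There is a constant $c=c(d,p,\eta)>0$ such that, for every scatter functional $S$ on $\cP_p$ with the independence property, every $n$ and every estimator $\hat\beta_n$,
\[
\sup_{F\in\mathcal M_p(\eta)}P_F\left(|\hat\beta_n-\beta_S(F)|\ge c\,n^{-(1-2/p)}\right)\ge\frac38.
\]
For $S=\Cov$, the least squares slope has error $O_p(n^{-(1-2/p)})$ uniformly over $\mathcal M_p(\eta)$.
\end{theorem}

The rate is familiar for the covariance matrix. The theorem says that it cannot be improved by changing the target to any other functional with the independence property, continuous or not.

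\section{Conclusion}

Table \ref{tbl:moments} summarizes the results. At the population level, a first moment suffices for an affine equivariant matrix that vanishes at all independent pairs. For estimation over general distributions, the savings in moments achieved by the Gini covariance matrix are incompatible with that property. Its restriction to independent blocks therefore reflects a limit shared by all scatter matrices.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}\toprule
&Existence&Consistency&Rate $n^{-1/2}$\\\midrule
Covariance matrix&2&2&4\\
Gini covariance matrix (block property)&1&1&2\\
Best possible with the independence property&1&2&4\\\bottomrule
\end{tabular}
\caption{Orders of moments used, for $d\ge3$. The rate in the second row is that of Dang {\em et al.} (2016) at elliptical distributions. The rate in the last row is in the minimax sense and for $d\ge4$.}
\label{tbl:moments}
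\end{table}

We have not determined whether Theorems \ref{thm:char} and \ref{thm:rate} have analogues for $d=3$, nor whether the slow rate in Theorem \ref{thm:rate} must occur at a single fixed distribution.

\section{Appendix}

For an integrable function $h$ we write $\widehat h(\bi r)=\int e^{i\bi r^T\bi x}h(\bi x)d\bi x$, and $(g\otimes k)(\bi y,\bi z)=g(\bi y)k(\bi z)$. Two variables are independent as soon as their joint characteristic function is a function of the first argument times a function of the second.

\vspace{2ex}
\noindent{\bf Proof of Proposition \ref{prop:gini}}. We use the contraction argument that Cohen and Peng (2015) applied to Lewis weights. The positive definite matrices are complete in the Thompson metric
\[
d_T(A,B)=\inf\{\log\lambda:\ \lambda^{-1}B\le A\le\lambda B\},
\]
and $\Phi$ maps them into themselves. If $A\le\lambda B$, then $\bi D^TA^{-1}\bi D\ge\lambda^{-1}\bi D^TB^{-1}\bi D$, so $\Phi(A)\le\sqrt\lambda\,\Phi(B)$. Thus $\Phi$ is a contraction with constant $1/2$ and has a unique fixed point. Equivariance follows from uniqueness. For $n>d$ the sample map $\Phi_n$ almost surely has the same properties. Hence $d_T(\hat{\bi\Sigma}_G,\bi\Sigma_G)\le2d_T(\Phi_n(\bi\Sigma_G),\bi\Sigma_G)$, which tends to zero by the strong law for $U$-statistics. \hfill$\square$

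\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:exist}}. (i) In the space of symmetric matrices with the trace inner product, let $\mathcal L$ be the span of the matrices $\bi a\bi b^T+\bi b\bi a^T$ with $(\bi a,\bi b)\in\cI(F)$. If $\cK(F)$ is empty, the subspace $\mathcal L^\perp$ misses the open convex cone of positive definite matrices. By separation there is a nonzero symmetric $Q$ that is orthogonal to $\mathcal L^\perp$ and satisfies $\tr(QS)\ge0$ for all positive definite $S$. So $Q$ is nonnegative definite and belongs to $\mathcal L$. With $\bi\mu=\E\bi X$ we obtain a finite sum
\[
(\bi X-\bi\mu)^TQ(\bi X-\bi\mu)=\sum_jc_j\,\{\bi a_j^T(\bi X-\bi\mu)\}\{\bi b_j^T(\bi X-\bi\mu)\},\qquad(\bi a_j,\bi b_j)\in\cI(F).
\]
Each term is a product of independent, integrable, centered variables, so it is integrable with mean zero. The left side is nonnegative and hence vanishes almost surely. This places $\bi X$ in a hyperplane, which is impossible.

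(ii) We use the known fact that the centers of the Cauchy projections of a random vector need not depend linearly on the direction; see Chen and Shepp (1983) and Puccetti {\em et al.} (2017). The third harmonic below also appears in Marcus (1983).

For $|u|\le1/8$, define a L\'evy measure on $\R^2$, in polar coordinates $(\rho,\vartheta)$, by
\[
\nu_u(d\bi y)=(2\pi)^{-1}(1-8u\cos3\vartheta)\,\rho^{-2}\,d\rho\,d\vartheta.
\]
Let $\bi r=t(\cos\theta,\sin\theta)^T$ with $t>0$. Integrating first in $\vartheta$, and writing $J_m$ for the Bessel functions, we get
\begin{align*}
\int\big(e^{i\bi r^T\bi y}-1-i\bi r^T\bi y\,1_{\rho\le1}\big)\nu_u(d\bi y)
&=\int_0^\infty\{J_0(t\rho)-1+8iuJ_3(t\rho)\cos3\theta\}\frac{d\rho}{\rho^2}\\
&=-t+iut\cos3\theta.
\end{align*}
Here we used $\int_0^\infty(1-J_0(x))x^{-2}dx=1$ and $\int_0^\infty J_3(x)x^{-2}dx=1/8$. Hence $\exp(-t+iut\cos3\theta)$ is an integrable characteristic function on $\R^2$.

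Let $U$ be uniform on $[-1/8,1/8]$, and let $\bi Y$ have this characteristic function given $U=u$. Then $\bi X=(Y_1,Y_2,U)^T$ has a density. Let $\bi v_1,\bi v_2,\bi v_3$ be the unit vectors with angles $0,2\pi/3,4\pi/3$. Given $U$, each $V_j=\bi v_j^T\bi Y-U$ is standard Cauchy. So each $V_j$ is independent of $U$, and $\bi X$ has all moments of order below one. But $V_1+V_2+V_3=-3U$, and therefore any $S\in\cK(F)$ would have $S_{33}=0$. For $d>3$, append independent normal components. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Corollary \ref{cor:exist}}. The criterion is strictly convex and has compact sublevel sets in the positive definite cone. The set $\cK(F)$ is nonempty, convex and relatively closed, so there is a unique minimizer. Under $\bi X\mapsto A\bi X+\bi b$ the set becomes $A\cK(F)A^T$, and the criterion at $ASA^T$ differs from the old criterion at $S$ by a constant. This gives equivariance.

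The unconstrained minimizer is $\bi\Sigma_G$, so $\bi\Sigma_I=\bi\Sigma_G$ whenever $\bi\Sigma_G\in\cK(F)$. This holds for $d\le2$. It also holds for elliptical $F$, because all scatter functionals are then proportional and $\cK(F)$ is a cone containing $\bi\Sigma_I$. The last statement follows from Theorem \ref{thm:exist}(ii). \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Proposition \ref{prop:force}}. The vectors $\bi a,\bi b$ are linearly independent, so after a linear change of $\bi Y$ we may take $\bi a=\bi e_1$ and $\bi b=\bi e_2$. Let $g$ and $k$ be the densities of $\bi Y$ and $\bi Z$. We may replace them by approximations in $\|\cdot\|_{[q]}$, provided that $\Cov(Y_1,Y_2)$ stays zero.

After convolving $k$ with a product of Laplace densities of small scale, we have $|\partial_1k|\le Ck$ for some constant $C$. We may also assume that $g$ vanishes outside a cube $[-j,j]^m$, $j\ge1$, and is bounded above and away from zero on it. Indeed, the densities $g^{(j)}$ proportional to $\{\min(g,j)+j^{-q-m-1}\}1_{[-j,j]^m}$ converge to $g$. Fix bounded, compactly supported densities $g_\pm$ with the same mean as $g$ and with $\Cov(Y_1,Y_2)=\pm1$. For small $t>0$ and then large $j$, the covariances under $(1-t)g^{(j)}+tg_\pm$ have opposite signs. Some mixture of these two densities has the required properties.

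Let $h=g_{12}-g_1\otimes g_2$, where subscripts denote marginal densities, and put
\[
G(y_1,y_2)=\int_{-\infty}^{y_2}h(y_1,t)\,dt,\qquad\gamma(y_1)=\int G(y_1,y_2)\,dy_2=-\int y_2h(y_1,y_2)\,dy_2.
\]
Since $h$ has zero marginals, $G$ is bounded and vanishes outside $[-j,j]^2$, and $\widehat h(r_1,r_2)=-ir_2\widehat G(r_1,r_2)$. Moreover $\int\gamma=0$ and $\int t\gamma(t)dt=-\Cov(Y_1,Y_2)=0$. Hence $\Theta(y)=\int_{-\infty}^y(y-t)\gamma(t)dt$ vanishes outside $[-j,j]$ and satisfies $\Theta''=\gamma$. Let $\chi$ be a smooth density supported in $[-1,1]$, and define
\[
H(\bi y)=\{G(y_1,y_2)\chi(y_3)-\Theta(y_1)\chi(y_2)\chi''(y_3)\}\prod_{l=4}^m\chi(y_l).
\]
This function is bounded and vanishes outside the cube. With the remaining arguments set to zero,
\begin{equation}\label{eqn:H}
\widehat H(r_1,r_2,0)=\widehat G(r_1,r_2),\qquad\widehat H(r_1,0,r_3)=(r_3^2-r_1^2)\widehat\Theta(r_1)\widehat\chi(r_3).
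\end{equation}

Put $f_\alpha=g\otimes k-\alpha H\otimes\partial_1k$. Then $|f_\alpha-g\otimes k|\le C'\alpha\,g\otimes k$ and $\int f_\alpha=1$. So $f_\alpha$ is a density for small $\alpha>0$, and it tends to $g\otimes k$ in $\|\cdot\|_{[q]}$. Under $f_\alpha$ the characteristic function of $(\bi Y,Z_1)$ is
\[
\widehat k(s\bi e_1)\{\widehat g(\bi r)+i\alpha s\widehat H(\bi r)\}.
\]
At $\bi r=t(\bi e_1\pm\bi e_3)$ the second term vanishes by \eqref{eqn:H}. Thus $Z_1$ is independent of $Y_1+Y_3$ and is independent of $Y_1-Y_3$. At $\bi r=t\bi e_1+\alpha s\bi e_2$ the expression equals
\[
\widehat k(s\bi e_1)\{\widehat g_{12}(t,\alpha s)-\widehat h(t,\alpha s)\}=\widehat g_1(t)\,\widehat g_2(\alpha s)\widehat k(s\bi e_1).
\]
Thus $Y_1$ is independent of $Z_1+\alpha Y_2$. For any matrix $S$ respecting these three relations, the first two give $S_{Y_1Z_1}=0$, and the third then gives $S_{Y_1Y_2}=0$. \hfill$\square$

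\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:char}}. By Proposition \ref{prop:force} and continuity, $\bi a^T\Cov(\bi Y)\bi b=0$ implies $\bi a^TS_{YY}(F)\bi b=0$. So every nonzero vector is an eigenvector of $\Cov(\bi Y)^{-1}S_{YY}(F)$, and this matrix is a multiple of the identity. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Corollary \ref{cor:char}}. (i) For $d\ge3$, apply Theorem \ref{thm:char} to $S_{d+1}$ and use stability. The case $d=2$ follows from $d=3$ by stability, and $d=1$ is trivial.

(ii) By equivariance we may assume that $\bi X$ has independent components, so that $S(F)$ is diagonal. Taking any three components as $\bi Y$ shows that the ratios $S_{jj}(F)/\mathrm{var}(X_j)$ are all equal. \hfill$\square$

\vspace{2ex}
\noindent{\bf Preparation for Theorem \ref{thm:main}}. Two classical ideas are used. A characteristic function with compact support can hide the difference between two distributions (Feller, 1971, Section XV.2a), and a consistent estimator is a pointwise limit of procedures that are continuous in total variation (Le Cam and Schwartz, 1960). The new ingredient is Lemma \ref{lem:step}.

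Fix $q$ and $\psi$ as in the theorem. Call a measurable function $h$ \emph{rapidly decreasing} if $|h(\bi x)|\le C_N(1+\|\bi x\|)^{-N}$ for all $N=1,2,\ldots$, and \emph{even} if $h(-\bi x)=h(\bi x)$. We need two elementary facts.
\begin{description}
\item[A] A function on $\R^2$ obeying these bounds satisfies $|h|\le w\otimes w$, where $w(t)=\inf_NC_N^{1/2}(1+|t|)^{-N/2}$. The function $w$ is nonnegative, even and rapidly decreasing, and it depends only on the constants $C_N$.
\item[B] If $\int|h_R|\to0$ as $R\to\infty$ and $\int\|\bi x\|^2|h_R|$ stays bounded, then $\|h_R\|_\psi\to0$. This holds because $\psi(r)\le\delta r^2+C_\delta$ for each $\delta>0$. The two assumptions are preserved by nonsingular linear changes of coordinates.
\end{description}

Let $\ell>q+1$ be an even integer and let $\sigma>0$. Let $k$ be the convolution of $\varphi_1$ with the density proportional to $\{\sin(z/\sigma)/z\}^\ell$. Then $\widehat k(s)=0$ for $|s|\ge s_0=\ell/\sigma$, and $\int|k-\varphi_1|\to0$ as $\sigma\to0$. For fixed $\sigma$, the function $k(z)$ lies between two positive multiples of $(1+|z|)^{-\ell}$, and $|k'(z)|$ is bounded by such a multiple. So $k$ has a finite $q$th moment, and the mean value theorem gives
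\begin{equation}\label{eqn:k}
|k(z-t)-k(z)|\le C|t|(1+|t|)^\ell\,k(z)\qquad\mbox{for all }z,t.
\end{equation}

Let $\cC$ be the class of densities $f$ of $(\bi Y,Z)\in\R^2\times\R$ with the following properties.
\begin{description}
\item[C1] The marginal density $g$ of $\bi Y$ is even and rapidly decreasing.
\item[C2] There are a nonempty open cone $\cV=-\cV$ in $\R^2\setminus\{\bi0\}$ and a number $\rho>0$ such that
\[
\Delta(\bi r,s)=\widehat f(\bi r,s)-\widehat g(\bi r)\widehat k(s)
\]
vanishes whenever $\bi r\in\cV$, or $\|\bi r\|<\rho$, or $|s|\ge s_0$.
\end{description}
For $f\in\cC$, the variable $Z$ has density $k$, so $f$ has a finite $q$th moment. Moreover $Z$ is independent of $\bi w^T\bi Y$ for each $\bi w\in\cV$.

\begin{lemma}\label{lem:step}
Let $f\in\cC$ have cone $\cV$, let $\bi v\in\cV$, and let $\bi u\in\R^2$ be linearly independent of $\bi v$. For every $\eta>0$ there are $f^*\in\cC$ and $\alpha>0$ such that $\|f^*-f\|_\psi<\eta$ and such that $\bi v^T\bi Y$ and $Z+\alpha\bi u^T\bi Y$ are independent under $f^*$.
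\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:step}}. The class $\cC$ is preserved by nonsingular linear changes of $\bi Y$, and all approximations below are obtained through B. So we may take $\bi v=\bi e_1$ and $\bi u=\bi e_2$. Choose $\tau\in(0,1)$ with $\{|r_2|<2\tau|r_1|\}\subset\cV$.

\emph{Step 1. Removing the covariance.} Suppose that $c=\E Y_1Y_2\ne0$. Let $m_R$ be the equal mixture of the two normal densities with covariance matrix $\bi I_2$ and means $\pm R(1,-\mathrm{sign}\,c)^T$, and let $\omega=|c|/(R^2+|c|)$. The density $(1-\omega)f+\omega\,m_R\otimes k$ belongs to $\cC$ with the same $\cV$ and $\rho$, and it has $\E Y_1Y_2=0$. By B it tends to $f$ as $R\to\infty$. We may therefore assume from now on that $\E Y_1Y_2=0$ under $f$.

\emph{Step 2. Separating the low frequencies of the dependence.} Let $h=g-g_1\otimes g_2$. It is even, rapidly decreasing and has zero marginals. All its moments of order at most three vanish: the odd ones by evenness, that of $y_1y_2$ by Step 1, and the others because the marginals are zero.

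Let $\kappa$ be a real even Schwartz function with $\widehat\kappa(r)=1$ for $|r|\le1$ and $\widehat\kappa(r)=0$ for $|r|\ge2$. For $R\ge1$ put
\[
\kappa_R(t)=R^{-1}\kappa(t/R),\qquad h_R=h*(\kappa_R\otimes\kappa_R),\qquad h^*=h-h_R.
\]
The function $h^*$ is even, rapidly decreasing and has zero marginals, and
\begin{equation}\label{eqn:gap}
\widehat{h^*}(r_1,r_2)=0\qquad\mbox{if }|r_1|\le1/R\mbox{ and }|r_2|\le1/R.
\end{equation}
In $h_R(\bi y)=R^{-2}\int h(\bi x)(\kappa\otimes\kappa)((\bi y-\bi x)/R)\,d\bi x$, expand $\kappa\otimes\kappa$ about $\bi y/R$ to third order. The polynomial part integrates to zero. For every $N$, the remainder is at most a constant, not depending on $R$, times
\[
\frac{\|\bi x\|^4}{R^4}\sup_{0\le t\le1}\Big(1+\frac{\|\bi y-t\bi x\|}R\Big)^{-N}\le\frac{(1+\|\bi x\|)^{N+4}}{R^4}\Big(1+\frac{\|\bi y\|}R\Big)^{-N}.
\]
Hence $|h_R(\bi y)|\le C_NR^{-6}(1+\|\bi y\|/R)^{-N}$. By A there is a nonnegative, even, rapidly decreasing $w$, not depending on $R$, such that
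\begin{equation}\label{eqn:dom1}
|h_R|\le w_R\otimes w_R,\qquad w_R(t)=R^{-3}w(t/R).
\end{equation}
Note that $\int w_R=R^{-2}\int w$ and $\int t^2w_R(t)dt=\int t^2w(t)dt$.

\emph{Step 3. A correction for the remaining frequencies.} Let $R'=2R/\tau$, and let $\alpha\in(0,1]$ satisfy
\begin{equation}\label{eqn:alpha}
\alpha s_0\le\min(1/R',\ \tau\rho/2).
\end{equation}
Define
\[
L(\bi y,z)=\kappa_{R'}(y_2)\int k(z-\alpha t)\,h^*(y_1,t)\,dt,
\]
so that
\[
\widehat L(\bi r,s)=\widehat\kappa(R'r_2)\,\widehat k(s)\,\widehat{h^*}(r_1,\alpha s).
\]
By \eqref{eqn:gap} and \eqref{eqn:alpha},
\begin{equation}\label{eqn:supp}
\widehat L(\bi r,s)\ne0\quad\mbox{only if}\quad|s|<s_0,\quad|r_1|>1/R\quad\mbox{and}\quad|r_2|<\tau/R.
\end{equation}
Since $\int h^*(y_1,t)dt=0$, we have $\int L\,dz=0$. For the same reason we may replace $k(z-\alpha t)$ by $k(z-\alpha t)-k(z)$ in the definition of $L$. Then \eqref{eqn:k} and A give
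\begin{equation}\label{eqn:dom2}
|L(\bi y,z)|\le C\alpha\,k(z)\,|\kappa_{R'}(y_2)|\int(1+|t|)^{\ell+1}|h^*(y_1,t)|\,dt\le\alpha\,w^*(y_1)w^*(y_2)k(z).
\end{equation}
Here $w^*$ is nonnegative, even and rapidly decreasing. It depends on $R$ but not on $\alpha$. We now fix $\alpha=\alpha(R)$ so small that, in addition to \eqref{eqn:alpha}, $\sqrt\alpha\int(1+t^2)w^*(t)dt\le1/R$.

\emph{Step 4. The new density.} Put $B=w_R+\sqrt\alpha\,w^*$ and
\[
\tilde f=f+(g_1\otimes B+B\otimes g_2+B\otimes B-h_R)\otimes k-L.
\]
By \eqref{eqn:dom1} and \eqref{eqn:dom2} we have $|h_R|\otimes k+|L|\le B\otimes B\otimes k$. Therefore
\[
0\le\tilde f-f\le(g_1\otimes B+B\otimes g_2+2B\otimes B)\otimes k.
\]
As $R\to\infty$, we have $\int B\to0$ while $\int t^2B(t)dt$ stays bounded. Fact B now shows that the density $f^*=\tilde f/\int\tilde f$ satisfies $\|f^*-f\|_\psi<\eta$ for large $R$.

The $\bi y$-marginal of $\tilde f$ is
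\[
\tilde g=(g_1+B)\otimes(g_2+B)+h^*,
\]
which is even and rapidly decreasing. So C1 holds. Also
\begin{equation}\label{eqn:new}
\widehat{\tilde f}(\bi r,s)=\widehat{\tilde g}(\bi r)\widehat k(s)+\Delta(\bi r,s)-\widehat L(\bi r,s).
\end{equation}
By \eqref{eqn:supp}, C2 holds with the cone $\{\tau|r_1|<|r_2|<2\tau|r_1|\}$ and the radius $\min(\rho,1/R)$. Hence $f^*\in\cC$.

\emph{Step 5. Independence.} Evaluate \eqref{eqn:new} at $\bi r=(t,\alpha s)^T$. All terms vanish if $|s|\ge s_0$. Let $|s|<s_0$. By \eqref{eqn:alpha}, we have $\bi r\in\cV$ if $|t|>\rho/2$ and $\|\bi r\|<\rho$ otherwise, so $\Delta(\bi r,s)=0$. Also $\widehat\kappa(R'\alpha s)=1$, so $\widehat L(\bi r,s)=\widehat{h^*}(\bi r)\widehat k(s)$. Thus, for all $t$ and $s$,
\[
\widehat{\tilde f}((t,\alpha s)^T,s)=(\widehat g_1+\widehat B)(t)\cdot(\widehat g_2+\widehat B)(\alpha s)\,\widehat k(s).
\]
Up to normalization, this is the joint characteristic function of $Y_1$ and $Z+\alpha Y_2$ under $f^*$. It factorizes, which proves the lemma. \hfill$\square$

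\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:main}}. We construct densities on $\R^3$. If $d>3$, we append $d-3$ independent standard normal components to each of them, pad vectors with zeros, and run the construction with $\psi(2r)$ in place of $\psi(r)$. The inequality $\psi(r+r')\le\psi(2r)+\psi(2r')$ then gives the moment condition in $\R^d$.

Choose $\sigma$ so that $\int|k-\varphi_1|<\varepsilon/2$. Start from $f_0=\varphi_2\otimes k\in\cC$ and $n_0=1$. Suppose that $f_{j-1}\in\cC$ and $n_{j-1}$ have been chosen. Take a unit vector $\bi v$ in the cone of $f_{j-1}$ and a vector $\bi u$, linearly independent of $\bi v$, with $\|\bi u-\bi v\|\le1/(jd)$. Lemma \ref{lem:step} gives $f_j\in\cC$ and $\alpha>0$ such that
\[
\|f_j-f_{j-1}\|_\psi\le\varepsilon\,2^{-j-1}/n_{j-1}
\]
and such that $(\bi v,\bi e_3+\alpha\bi u)$ is an independent pair under $f_j$. The pair $(\bi w,\bi e_3)$ is also independent under $f_j$ for each $\bi w$ in the cone of $f_j$, and $\bi v$ is a linear combination of two such vectors. So \eqref{eqn:hyp} gives $\bi v^T\hat W_n\bi e_3\to0$, and then $\bi v^T\hat W_n\bi u\to0$, in probability under $f_j$. Since the eigenvalues of $\hat W_n$ are at most $d$,
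\[
\lambda_{\min}(\hat W_n)\le\bi v^T\hat W_n\bi v\le|\bi v^T\hat W_n\bi u|+1/j.
\]
We can therefore choose $n_j>n_{j-1}$ with $P_{f_j}(\lambda_{\min}(\hat W_{n_j})>2/j)\le2^{-j}$.

The sequence $f_j$ converges in $\|\cdot\|_\psi$ to a density $f$ with $\|f\|_\psi<\infty$, and
\[
\int|f-f_j|\le\varepsilon\,2^{-j-1}/n_j\qquad\mbox{for all }j\ge0.
\]
The case $j=0$ gives $\int|f-\varphi_3|<\varepsilon$. The $L_1$ distance between two $n$-fold product densities is at most $n$ times the distance between their factors. Hence
\[
P_f\big(\lambda_{\min}(\hat W_{n_j})>2/j\big)\le(1+\varepsilon)2^{-j},
\]
and the Borel--Cantelli lemma completes the proof. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Corollary \ref{cor:main}}. For $p\ge2$, take the covariance matrix. For $p<2$, a consistent shape estimator of a functional with the independence property would satisfy \eqref{eqn:hyp} with $q=2$. Its smallest eigenvalue would also converge in probability to a positive number at each $F\in\cP_p$. This contradicts Theorem \ref{thm:main} with $\psi(r)=r^p$. \hfill$\square$

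\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:rate}}. Let $R=n^{1/p}$ and $\omega=c_0/n$. Let $m_\pm$ be the equal mixture of the two normal densities with covariance matrix $\bi I_d$ and means $R(\bi e_1\pm\bi e_2)$ and $-R(\bi e_1\pm\bi e_2)$. Put $f_\pm=(1-\omega)\varphi_d+\omega m_\pm$. Then $\|f_\pm-\varphi_d\|_{[p]}\le C\omega R^p=Cc_0$, where $C$ depends only on $d$ and $p$. Fix $c_0=\min\{1/8,\eta/(2C)\}$.

Under $f_\pm$ the last component is independent of the first $d-1\ge3$ components, and $X_1$ is uncorrelated with $X_2\mp\beta X_1$, where
\[
\beta=\frac{\omega R^2}{1+\omega R^2}\ge\frac{c_0}2\,n^{-(1-2/p)}.
\]
Proposition \ref{prop:force} gives densities $f_\pm^*$ with $\|f_\pm^*-f_\pm\|_{[p]}\le\min(\omega,\eta/2)$ at which every functional with the independence property has $\beta_S=\pm\beta$. Both belong to $\mathcal M_p(\eta)$. Since $\int|f_+^*-f_-^*|\le4\omega$, the probabilities of any event under the two samples of size $n$ differ by at most $2n\omega\le1/4$. The events $\{|\hat\beta_n-\beta|<\beta\}$ and $\{|\hat\beta_n+\beta|<\beta\}$ are disjoint. So the two error probabilities add up to at least $3/4$, which proves the lower bound with $c=c_0/2$.

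For the upper bound, the inequality of von Bahr and Esseen (1965) states that the mean $\bar\xi_n$ of $n$ independent copies of a centered variable $\xi$ satisfies $\E|\bar\xi_n|^r\le2n^{1-r}\E|\xi|^r$ for $1\le r\le2$. With $r=p/2$, it shows that the first and second sample moments have errors $O_p(n^{-(1-2/p)})$ uniformly over $\mathcal M_p(\eta)$. On this class the second moments are bounded and $\mathrm{var}(X_1)\ge1-\eta-\eta^2>1/2$. The least squares slope therefore has the same rate. \hfill$\square$

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Chen, R. and Shepp, L.A. (1983). On the sum of symmetric random variables. {\em The American Statistician}, 37, 237.
\item Cohen, M.B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. {\em Proceedings of the 47th ACM Symposium on Theory of Computing}, 183--192.
\item Courtade, T.A. (2024). Rigid characterizations of probability measures through independence, with applications. arXiv:2403.06615.
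\item Dang, X., Sang, H. and Weatherall, L. (2016). Gini covariance matrix and its affine equivariant version. arXiv:1610.07925.
\item D\"umbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate scatter. {\em Statistics Surveys}, 9, 32--105.
\item Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, New York.
\item Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. {\em Annals of Mathematical Statistics}, 31, 140--150.
\item Marcus, D.J. (1983). Non-stable laws with all projections stable. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 64, 139--156.
\item Nordhausen, K. and Tyler, D.E. (2015). A cautionary note on robust covariance plug-in methods. {\em Biometrika}, 102, 573--588. arXiv:1404.0860.
\item Oja, H., Sirki\"a, S. and Eriksson, J. (2006). Scatter matrices and independent component analysis. {\em Austrian Journal of Statistics}, 35, 175--189.
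\item Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2017). Centers of probability measures without the mean. arXiv:1704.02660.
\item Sirki\"a, S., Taskinen, S. and Oja, H. (2007). Symmetrised M-estimators of multivariate scatter. {\em Journal of Multivariate Analysis}, 98, 1611--1629.
\item Virta, J. (2018). On characterizations of the covariance matrix. arXiv:1810.01147, revised version.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\em Annals of Mathematical Statistics}, 36, 299--303.
\item Yitzhaki, S. and Schechtman, E. (2013). {\em The Gini Methodology}. Springer, New York.
\end{list}
\endgroup

\end{document}
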